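# Stationary CARMA Processes on Cones Without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a CARMA model in a separable Banach space has a unique stationary solution, with output in a given proper cone, for every subordinator of finite variation with a logarithmic moment. The transition operator may be any semigroup generator, and solutions need not be causal. For bounded coefficients the variation may be infinite, and the criterion has three parts: the homogeneous equation has no nonzero stationary solution, the input-to-state transfer function continues holomorphically across the imaginary axis, and the input-to-output transfer function is positive definite there. If the input coefficient is also surjective, the spectral condition assumed by Benth, Karbach and Khedher is necessary for existence alone. These results extend and correct their stationarity theorem. For bounded measurable coefficients and identity input coefficient, we also treat the space of all finite signed measures on a Polish space, with infinite-dimensional noise.

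## 1. Introduction

In this paper we give necessary and sufficient conditions for the stationarity of the cone-valued continuous-time autoregressive moving-average (CARMA) processes of Benth, Karbach and Khedher [3]. Such a process is the output $Y$ of a state-space model
$$dX_t=\mathcal AX_t\,dt+\mathcal E\,dL_t,\qquad Y_t=\mathcal CX_t,\tag{1.1}$$
where $L$ is a subordinator in a cone $K$ of a separable Banach space $B$. The three operators are built from an autoregressive polynomial $\mathbf P$, a moving-average polynomial $\mathbf Q$ and an input coefficient $\mathsf E$.

The stationarity theorem [3, Proposition 2.5] assumes that $\mathbf P(i\omega)$ is invertible for all real $\omega$ and that $L$ has a logarithmic moment. It asserts that a unique stationary $K$-valued solution exists if and only if $\mathbf Q\mathbf P^{-1}$ is completely monotone. We remove the spectral assumption. More precisely, Theorem 3.1 characterizes the following property for every generator $\mathcal A$.

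**(S)** Every subordinator of finite variation with a logarithmic moment has exactly one stationary solution, and its output is $K$-valued.

In the cone $L^1_+$ of absolutely continuous measures, finite variation is automatic.

### 1.1. Stationarity of Linear State-Space Models

For scalar equations with non-deterministic noise, Brockwell and Lindner [5] showed that a stationary output exists exactly when the noise has a logarithmic moment and the singularities of $\mathbf Q/\mathbf P$ on the imaginary axis are removable. In Hilbert spaces, Chojnowska-Michalik [6] characterized invariant measures of Ornstein–Uhlenbeck processes, which correspond to causal solutions; see [4] for the CARMA case. The closest non-causal result in Banach spaces that we know is due to Spangenberg [16]. It concerns discrete time, and his moment criterion excludes the unit circle from the spectrum. Howlett and Beare [8] allow unit roots but require a finite spectrum.

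Without such assumptions there is no spectral projection from which to build a solution, so we start from the solution itself. We show that unique solvability for all compound Poisson noises with a logarithmic moment forces a moving-average form, and we find the exact decay its kernel must have (Theorem 2.1). This decay need not be exponential.

For bounded $\mathcal A$, a subharmonicity argument shows that it is exponential. This gives an infinite-dimensional criterion of removable singularities (Theorem 2.2), valid for any input operator, including one of finite rank. In both theorems, uniqueness for the homogeneous equation remains as a separate necessary condition. For controllable models the whole criterion reduces to hyperbolicity.

Deducing a dichotomy from solvability for all inputs is Perron's classical idea; see Prüss [13] for semigroups. The role of the surjectivity spectrum in Proposition 2.2 parallels the characterization of shadowing by Dragičević and Pituk, see [12, Theorem 1]. We also use the add-one-point calculus for Poisson measures [9] and the test function behind Carleman's formula [10].

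### 1.2. Cone-Valued and Measure-Valued Processes

Complete monotonicity as a positivity test for CARMA processes goes back to Tsai and Chan [17]. Matrix cones are treated in [2], and cone constraints in discrete time in [15]. For two-sided kernels, Bochner's theorem takes the place of Bernstein's, and the right condition is positive definiteness. For exponentially decaying kernels, complete monotonicity means positivity together with causality.

The statement in [3] needs two corrections. Complete monotonicity is not necessary, and for unbounded coefficients it is not sufficient (Section 4.2). For bounded coefficients and $\mathsf E=I$, its sufficiency is a special case of our results. In that case we also dispense with separability on the space of measures, where [3] requires finite-dimensional noise or absolute continuity.

### 1.3. Layout of the Article

Section 2 treats stationary states of general models. Section 3 adds the cone constraint and contains the main theorem. Section 4 deals with the space of measures and gives examples.

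## 2. Stationary Linear State-Space Models in Banach Spaces

### 2.1. Subordinators and Stationary Solutions

In Sections 2 and 3, $B$ and $\mathcal X$ are real separable Banach spaces, complexified when needed. The cone $K\subset B$ is *proper*: closed and convex, with $K\cap(-K)=\{0\}$ and $K-K=B$. Its dual cone is $K^*$. By the Krein–Šmulian theorem, each $z\in B$ is a difference of two elements of $K$ of norm at most $C\|z\|$. Constants $C$ may change from line to line. The operator $\mathcal A$ generates a strongly continuous semigroup $(S_t)$ on $\mathcal X$, and $\mathcal E\in\mathcal L(B,\mathcal X)$, $\mathcal C\in\mathcal L(\mathcal X,B)$.

A *subordinator* is a two-sided $B$-valued Lévy process whose jump measure $N$ has intensity $ds\otimes\ell$, with $\ell$ concentrated on $K$, and which satisfies
$$\langle f,L_t-L_s\rangle=(t-s)\langle f,\gamma_0\rangle+\int_{(s,t]\times K}\langle f,z\rangle\,N(du,dz),\qquad f\in B^*.$$
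Here $\gamma_0\in K$ and the integral converges absolutely. This includes the noises of [3, Theorem 2.1]. The closed graph theorem gives
$$\int_{\|z\|\le1}|\langle f,z\rangle|\,\ell(dz)\le C\|f\|.\tag{2.1}$$
We say that $L$ has a *logarithmic moment* if $\int_{\|z\|>1}\log\|z\|\,\ell(dz)<\infty$, and *finite variation* if $\int_{\|z\|\le1}\|z\|\,\ell(dz)<\infty$. It is *compound Poisson* if $\ell$ is finite and $\gamma_0=0$. Jumps with $\|z\|>1$ are called *large*.

For an $\mathcal X$-valued random variable $Z$, we write $Z=\int\Phi(s)\,dL_s$ if, for each $g\in\mathcal X^*$,
$$\langle g,Z\rangle=\int\langle g,\Phi(s)\gamma_0\rangle\,ds+\int\langle g,\Phi(s)z\rangle\,N(ds,dz)\quad\text{a.s.},$$
with absolutely convergent integrals. Countably many functionals generate the Borel sets of $\mathcal X$, so $Z$ is a measurable function of $N$.

We call $L$ *admissible* if the state equation has a mild solution, that is, if
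$$\xi_{s,t}=\int_{(s,t]}S_{t-u}\mathcal E\,dL_u$$
exists for all $s<t$. Finite variation implies admissibility. For bounded $\mathcal A$ every subordinator is admissible, with $\xi_{s,t}=\mathcal E(L_t-L_s)+\int_s^t\mathcal AS_{t-u}\mathcal E(L_u-L_s)\,du$.

**Definition 2.1.** A *stationary solution* is a process $(X_t)_{t\in\mathbb R}$, possibly on an enlarged probability space, such that
$$X_t=S_{t-s}X_s+\xi_{s,t}\quad\text{a.s. for all }s<t,\tag{2.2}$$
and the law of $(X_{t+h},L_{t+h}-L_h)_{t\in\mathbb R}$ does not depend on $h$. It is *unique* if any two such processes on one probability space agree a.s. at each time.

**Definition 2.2.** An *impulse response* to $z\in B$ is a function $u:\mathbb R\to\mathcal X$ with
$$u(t)=S_{t-s}u(s)+\mathbf 1_{\{s<0\le t\}}S_t\mathcal Ez,\qquad s<t.\tag{2.3}$$

Impulse responses are right-continuous. If $\Gamma(\cdot)z$ is an impulse response to $z$ for every $z$, then
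$$X_t=\int_{\mathbb R}\Gamma(t-s)\,dL_s\tag{2.4}$$
is a stationary solution whenever it exists. Indeed, (2.2) follows by applying (2.3) to the drift and to each jump.

We use two facts about Poisson measures [9]. By Campbell's theorem, a sum $\sum_{a\in N}v(a)$ with $v\ge0$ is a.s. finite if and only if $1\wedge v$ is integrable for the intensity. By Mecke's formula,
$$\mathbb E\sum_{a\in N}\varphi(a,N)=\int\mathbb E\,\varphi(a,N+\delta_a)\,(ds\otimes\ell)(da),\qquad\varphi\ge0.$$
In particular, an almost sure property of $N$ holds a.s. for $N+\delta_a$, for almost every $a$.

**Lemma 2.1.** *Let $D\subset\mathbb R\times K$ have intensity one, let $|\cdot|$ be a measurable seminorm on $\mathcal X$, and let $v:D\to\mathcal X$ be measurable with $|v|\ge2R$. Let $Z$ be independent of $N|_D$. Suppose that, almost surely, $\xi=Z$ when $N(D)=0$ and $\xi=Z+v(a)$ when $N|_D=\delta_a$. Then $\mathbb P(|\xi|\ge R)\ge1/e$.*

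*Proof.* We have $|\xi|\ge R$ on $\{|Z|\ge R,\,N(D)=0\}$ and on $\{|Z|<R,\,N(D)=1\}$. The probabilities of these two events add up to $1/e$. ∎

The intensity has no atoms, so every set of intensity at least one contains such a $D$. For $D\subset(0,T]\times K$, the lemma applies to $\xi=\xi_{0,T}$ with $v(s,z)=S_{T-s}\mathcal Ez$.

**Lemma 2.2.** *Let $L$ be admissible, and let $\xi'_{s,t}$ be $\xi_{s,t}$ with the large jumps removed. Then $\mathbb E\|\xi'_{0,1}\|<\infty$.*

*Proof.* The symmetrization of $\xi'_{0,1}$ has characteristic functional $\exp\big(2\int(\cos\langle g,x\rangle-1)\,\nu(dx)\big)$. Here $\nu$ is the image of $ds\otimes\ell$ on $(0,1]\times\{\|z\|\le1\}$ under $(s,z)\mapsto S_{1-s}\mathcal Ez$. A probability law of this form is infinitely divisible, with Lévy measure $\nu+\nu(-\,\cdot)$ away from zero [11, Theorem 5.4.8]. This measure has bounded support, so the law has moments of all orders [1]. Fubini's theorem removes the symmetrization. ∎

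### 2.2. A Criterion for Arbitrary Generators

Consider the following two conditions.

**(U)** The only Borel probability measure on $\mathcal X$ invariant under all $S_t$ is $\delta_0$.

**(G)** There is $M\ge1$ such that every unit vector $z\in K$ has an impulse response $u_z$ with
$$\operatorname{Leb}\{t\in\mathbb R:\|u_z(t)\|>e^{-k}\}\le Mk\qquad\text{for all real }k\ge1.$$

By Kolmogorov's extension theorem, (U) says that the equation with $L=0$ has no nonzero stationary solution. It holds, for instance, if $\langle g,S_tx\rangle\to0$ for all $x$ and all $g$ in a countable separating family.

**Theorem 2.1.** *The following are equivalent.*

*i) Every subordinator of finite variation with a logarithmic moment has a unique stationary solution.*

*ii) Every compound Poisson subordinator with a logarithmic moment has a unique stationary solution.*

*iii) Conditions (U) and (G) hold.*

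*In this case each $z\in B$ has exactly one integrable impulse response $\Gamma(\cdot)z$. The operators $\Gamma(t)$ are linear and uniformly bounded, and the solution is (2.4).*

*Proof.* Clearly i) implies ii). We first assume ii) and prove iii).

*Step 1: the solution is a function of the noise.* Adding an independent stationary solution of the homogeneous equation to $X$ gives another stationary solution. Hence (U) holds.

The process $X$ is determined by $N$ and $(X_n)_{n\in\mathbb Z}$. Draw a second sequence from the conditional law of $(X_n)$ given $N$, conditionally independently of the first, and interpolate it by (2.2). This gives a stationary solution $X'$. By uniqueness $X_0'=X_0$, so the conditional law of $X_0$ is degenerate. Thus $X_0=F_\ell(N)$ for a measurable map $F_\ell$. By joint stationarity $X_t=F_\ell(\theta_tN)$, where $\theta_t$ moves a point $(r,z)$ to $(r-t,z)$.

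*Step 2: the effect of one jump is deterministic.* Let $N,N'$ be independent, with finite Lévy measures $\ell,\ell'$ that have logarithmic moments. The sum of their solutions is a stationary solution for $N+N'$, so
$$F_{\ell+\ell'}(N+N')=F_\ell(N)+F_{\ell'}(N')\quad\text{a.s.}$$
Suppose that $z$ is an atom of both measures. Insert the point $a=(r,z)$ once into $N$ and once into $N'$. The left side is the same in both cases. By Mecke's formula, for almost every $r$,
$$F_\ell(N+\delta_a)-F_\ell(N)=F_{\ell'}(N'+\delta_a)-F_{\ell'}(N')\quad\text{a.s.}$$
These two variables are independent, so they are constant. Taking $\ell'=\delta_z$, we obtain a function $u_z$, measurable by Fubini's theorem, such that
$$F_\ell(N+\delta_{(r,z)})-F_\ell(N)=u_z(-r)\quad\text{a.s., for almost every }r,\tag{2.5}$$
for every such $\ell$ with an atom at $z$. Since $cX$ is the solution for $cL$, we also have $u_{cz}=cu_z$ almost everywhere for $c>0$.

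Now insert a point into the identity $F_\ell(\theta_hN)=S_hF_\ell(N)+\xi_{0,h}$. This shows that $u_z$ satisfies (2.3) for almost all pairs $s<t$. Choose $s_n\to-\infty$ such that (2.3) holds with $s=s_n$ for almost all $t>s_n$. The corresponding right-hand sides are right-continuous in $t$, so they agree on their common domains. They define an impulse response equal to $u_z$ almost everywhere, and we use this version.

*Step 3: the level sets.* If (G) fails, there are unit vectors $z_j\in K$ and numbers $k_j\ge1$ with $\operatorname{Leb}\{\|u_{z_j}\|>e^{-k_j}\}>4^jk_j$. Put
$$y_j=je^{k_j}z_j,\qquad \ell=\sum_{j\ge1}2^{-j}k_j^{-1}\delta_{y_j}.$$
This measure is finite and has a logarithmic moment. For each $j$, the set $\{(r,y_j):\|u_{y_j}(-r)\|>j\}$ has intensity at least $2^j$. Let $D$ be a subset of intensity one.

By (2.5) and Mecke's formula, Lemma 2.1 applies with $\xi=F_\ell(N)$, $Z=F_\ell(N|_{D^c})$ and $v(r,y_j)=u_{y_j}(-r)$. It gives $\mathbb P(\|X_0\|\ge j/2)\ge1/e$ for every $j$, which is impossible. This proves iii).

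*Step 4: iii) implies i).* Let $z\in K$ be a unit vector. Each interval $[t-M-1,t)$ contains a point $s$ with $\|u_z(s)\|\le1$, so (2.3) gives $\|u_z(t)\|\le C$. For $c\ge1$,
$$\int1\wedge(c\|u_z(t)\|)\,dt=\int_0^1\operatorname{Leb}\{\|u_z\|>y/c\}\,dy\le M(2+\log c).$$
In particular $\int\|u_z\|\,dt\le C$. By scaling and taking differences, every $z\in B$ has an integrable impulse response with
$$\sup_t\|u_z(t)\|\le C\|z\|,\qquad\int1\wedge\|u_z(t)\|\,dt\le C\log(1+\|z\|).\tag{2.6}$$

Let $h$ be the difference of two integrable impulse responses to $z$, and let $\eta$ be a unit-rate Poisson process on $\mathbb R$. Since $S_th(r)=h(r+t)$, the law of $\sum_{r\in\eta}h(r)$ is invariant. By (U) this sum vanishes a.s. Inserting a point shows that $h=0$ almost everywhere, and hence everywhere. The integrable response is therefore unique and linear in $z$.

By (2.6) and Campbell's theorem, (2.4) converges absolutely in $\mathcal X$ for every $L$ as in i). If $X'$ is another stationary solution, then $X'-X$ is stationary, because $X_t$ is a fixed function of $\theta_tN$. It solves the homogeneous equation, so it vanishes by (U). ∎

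The last argument gives uniqueness under (U) whenever (2.4) exists, whatever the variation of $L$.

### 2.3. Bounded Generators and Removable Singularities

Condition (G) limits the total time during which a response is large, but does not say when this time occurs. For bounded generators, the next lemma supplies that information.

**Lemma 2.3.** *Let $\mathcal A$ be bounded and $x\in\mathcal X$. Suppose that $\operatorname{Leb}\{t\ge0:\|e^{t\mathcal A}x\|>e^{-k}\}\le Mk$ for all $k\ge1$. Then $\|e^{t\mathcal A}x\|\le Ce^{-\varepsilon t}$ on $[0,\infty)$ for some $C,\varepsilon>0$.*

*Proof.* Assume $x\neq0$ and put $a=1\vee\|\mathcal A\|$. The function $\psi(w)=\log\|e^{w\mathcal A}x\|$ is subharmonic and $a$-Lipschitz on $\mathbb C$. Its superlevel sets in $[0,\infty)$ have finite measure, so $\psi(t)\to-\infty$ as $t\to\infty$.

Take $t$ so large that $k:=-\psi(t)\ge2M$ and $\psi\le0$ on $[t/2,\infty)$. Put $r=t/2$. We must bound $r/k$ independently of $t$, and may assume $k<r$. Define
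$$v(w)=\psi(t+w)+k,\qquad\varrho(s)=\big((s\vee k)^{-2}-r^{-2}\big)^+,\qquad\varphi(w)=|\operatorname{Im}w|\,\varrho(|w|).$$
Then $|v(w)|\le a|w|$. The function $\varphi$ is nonnegative, Lipschitz and compactly supported. It is harmonic away from $[-r,r]$ and the circles $|w|=k$ and $|w|=r$. Computing the jumps of its normal derivative, we find that $\Delta\varphi$ is the measure with the following densities with respect to length:

- $2\varrho(|s|)$ on $[-r,r]$;
- $-2k^{-2}|\sin\arg w|$ on $|w|=k$;
- $2r^{-2}|\sin\arg w|$ on $|w|=r$.

The two circles carry total variations $8/k$ and $8/r$, so each contributes at most $8a$ in modulus to $\int v\,d(\Delta\varphi)$. This integral is nonnegative, as one sees by mollifying the subharmonic function $v$. Since $\int\varrho(|s|)\,ds\le4/k$, it follows that
$$\int_{-r}^r\varrho(|s|)\,\big(-\psi(t+s)\big)\,ds\le8a+4.\tag{2.7}$$

The integrand is nonnegative. Let $b=2^jk$ with $j\in\mathbb N_0$ and $4b\le r$. By the hypothesis at level $b/(2M)\ge1$, we have $-\psi(t+s)\ge b/(2M)$ on a subset of $[b,2b]$ of measure at least $b/2$. Also $\varrho\ge1/(8b^2)$ on $[b,2b]$. Each such interval therefore contributes at least $1/(32M)$ to (2.7). There are at most $32M(8a+4)$ such values of $j$, which bounds $r/k$. ∎

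We say that an operator function, holomorphic for large $|\lambda|$, *extends across the imaginary axis* if it has a holomorphic extension to $\{|\lambda|>\rho\}\cup\{|\operatorname{Re}\lambda|<\delta\}$ for some $\rho,\delta>0$.

**Theorem 2.2.** *Let $\mathcal A$ be bounded. The conditions of Theorem 2.1 hold if and only if (U) holds and $(\lambda-\mathcal A)^{-1}\mathcal E$ extends across the imaginary axis.*

*In that case $\|\Gamma(t)\|\le Ce^{-\varepsilon|t|}$ for some $\varepsilon>0$, and near the imaginary axis the extension equals $\int e^{-\lambda t}\Gamma(t)\,dt$. Every subordinator with a logarithmic moment then has the unique stationary solution (2.4).*

*Proof.* Assume (U) and (G). We have $\Gamma(t)=e^{t\mathcal A}\Gamma(0)$ for $t\ge0$ and $\Gamma(t)=e^{t\mathcal A}(\Gamma(0)-\mathcal E)$ for $t<0$. Lemma 2.3, applied to $\mathcal A$ and $-\mathcal A$, shows that $\Gamma(\cdot)z$ decays exponentially for each $z\in K$, and hence for each $z\in B$. Thus the closed, convex, symmetric sets
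$$\{z:\|\Gamma(t)z\|\le ne^{-|t|/n}\text{ for all }t\},\qquad n\in\mathbb N,$$
cover $B$. Baire's theorem gives $\|\Gamma(t)\|\le Ce^{-\varepsilon|t|}$.

The function $F(\lambda)=\int e^{-\lambda t}\Gamma(t)\,dt$ is holomorphic for $|\operatorname{Re}\lambda|<\varepsilon$. Integration by parts gives $(\lambda-\mathcal A)F(\lambda)=\mathcal E$. So $F$ agrees with $(\lambda-\mathcal A)^{-1}\mathcal E$ for large $|\lambda|$ in this strip, and provides the extension.

Conversely, let $F$ be an extension, with $\rho>\|\mathcal A\|$. Its domain is connected, so $(\lambda-\mathcal A)F(\lambda)=\mathcal E$ throughout. For $0<\varepsilon<\delta\wedge\rho$, put
$$D_\pm=\{|\lambda|<2\rho,\ \mp\operatorname{Re}\lambda>\varepsilon\},\qquad\mathcal E_\pm=\frac1{2\pi i}\oint_{\partial D_\pm}F(\lambda)\,d\lambda.$$
These operators are real by conjugation symmetry, and Cauchy's theorem gives $\mathcal E_++\mathcal E_-=\mathcal E$. Each $\mathcal A^nF(\lambda)-\lambda^nF(\lambda)$ is a polynomial in $\lambda$, so
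$$e^{t\mathcal A}\mathcal E_\pm=\frac1{2\pi i}\oint_{\partial D_\pm}e^{t\lambda}F(\lambda)\,d\lambda.$$
Set $\Gamma(t)=e^{t\mathcal A}\mathcal E_+$ for $t\ge0$ and $\Gamma(t)=-e^{t\mathcal A}\mathcal E_-$ for $t<0$. This gives impulse responses with $\|\Gamma(t)\|\le Ce^{-\varepsilon|t|}$, which proves (G).

Finally, let $L$ have a logarithmic moment. Its large jumps are covered by Theorem 2.1. The remaining Lévy process $L'$ has bounded jumps, so $\mathbb E\|L'_s\|\le C(1+|s|)$. Hence the Bochner integral
$$\int_{\mathbb R}\mathcal A\Gamma(t-s)(L'_s-L'_t)\,ds$$
exists a.s. It equals $\int\Gamma(t-s)\,dL'_s$: apply a functional, interchange the integral and the sum over jumps using (2.1), and use $\Gamma'=\mathcal A\Gamma$ away from zero. ∎

### 2.4. Hyperbolic and Controllable Models

The semigroup is *hyperbolic* if the spectrum of $S_1$ misses the unit circle. For bounded $\mathcal A$ this means $\sigma(\mathcal A)\cap i\mathbb R=\emptyset$. A hyperbolic semigroup commutes with a projection $\Pi$ for which
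$$G(t)=S_t\Pi\quad(t\ge0),\qquad G(t)=-(S_{-t}|_{\ker\Pi})^{-1}(I-\Pi)\quad(t<0)$$
satisfies $\|G(t)\|\le Ce^{-\varepsilon|t|}$ [7, Section V.1]. Near the imaginary axis, the Laplace transform of $G$ is the resolvent of $\mathcal A$. We first record the standard construction in this case; compare [16].

**Proposition 2.1.** *If $(S_t)$ is hyperbolic, then (U) and (G) hold and $\Gamma=G\mathcal E$. Every admissible subordinator with a logarithmic moment has the unique stationary solution (2.4).*

*Proof.* Condition (G) is clear. A homogeneous solution satisfies $Z_0=G(n)Z_{-n}-G(-n)Z_n$, so
$$\|Z_0\|\le Ce^{-\varepsilon n}(\|Z_{-n}\|+\|Z_n\|).\tag{2.8}$$
This proves (U). Lemma 2.2 and the subadditivity of $\log(1+\cdot)$ give $\mathbb E\log(1+\|\xi_{0,1}\|)<\infty$. By the Borel–Cantelli lemma, $\sum_{n\in\mathbb Z}G(n)\xi_{t-n-1,t-n}$ converges absolutely a.s. The scalar integrals defining (2.4) converge absolutely by (2.1) and Campbell's theorem. The series equals (2.4), because $G(n)S_r=G(n+r)$ for $0\le r<1$. ∎

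We call the model *controllable* if, for some $\kappa>0$ and $\tau\ge0$,
$$\|g\|\le\kappa\sup_{0\le t\le\tau}\|\mathcal E^*S_t^*g\|,\qquad g\in\mathcal X^*.\tag{2.9}$$

**Proposition 2.2.** *Let the model be controllable. Suppose that every compound Poisson subordinator with exponential moments of all orders has at least one stationary solution. If (U) holds, or if $\mathcal A$ is bounded, then $(S_t)$ is hyperbolic.*

*Proof.* We first show that $\mu-S_1$ is onto whenever $|\mu|=1$. Suppose it is not. Then $\mu$ is an approximate eigenvalue of $S_1^*$. For $T\in\mathbb N$, choose a complex unit functional $g$ with $\|S_n^*g-\mu^ng\|\le1/2$ for all integers $0\le n\le2T+\tau$. With $m=\sup_{t\le1}\|S_t\|$, we have
$$\|S_T^*g\|\ge\tfrac12,\qquad\|S_t^*g\|\le2m\quad(0\le t\le2T+\tau).$$
Apply (2.9) to the real and imaginary parts of $S_T^*g$, and use the bounded decomposition $B=K-K$. This gives $t_0\in[T,T+\tau]$ and a unit vector $z_T\in K$ with $|\langle g,S_{t_0}\mathcal Ez_T\rangle|\ge c$, where $c>0$ does not depend on $T$.

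Consider the continuous seminorm $|y|_T=\inf_{x\in\mathcal X}(\|x\|+\|y+S_Tx\|)$. Every functional $h$ satisfies $|\langle h,y\rangle|\le(\|h\|\vee\|S_T^*h\|)\,|y|_T$. Taking $h=S_{t_0-r}^*g$ yields
$$|S_r\mathcal Ez_T|_T\ge\frac c{2m},\qquad0\le r\le T.$$
The Lévy measure $\ell=\sum_{n\ge1}\delta_{nz_{n!}}/n!$ has exponential moments of all orders. Let $X$ be a stationary solution for it. By (2.2), $|\xi_{0,T}|_T\le\|X_0\|+\|X_T\|$. Lemma 2.1, with $T=n!$ and $D=(0,T]\times\{nz_T\}$, gives
$$\mathbb P\Big(\|X_0\|+\|X_{n!}\|\ge\frac{nc}{4m}\Big)\ge\frac1e\qquad\text{for all }n.$$
This is impossible, since $X$ is bounded in probability.

Suppose now that (U) holds. If some $\mu-S_1$ with $|\mu|=1$ were not injective, there would be $x\ne0$ and a real $\omega$ with $\mathcal Ax=i\omega x$ [7, Theorem IV.3.7]. For $\Theta$ uniform on $[0,2\pi]$, the law of $\operatorname{Re}(e^{i\Theta}x)$ would contradict (U).

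Suppose instead that $\mathcal A$ is bounded. The identity
$$e^{i\omega}-S_1=(i\omega-\mathcal A)\int_0^1e^{i\omega(1-t)}S_t\,dt$$
shows that every $i\omega-\mathcal A$ is onto. A surjective norm limit of invertible operators is invertible: its adjoint is bounded below, so the inverses stay bounded. Hence the set of $\omega\in\mathbb R$ for which $i\omega-\mathcal A$ is invertible is open and closed. It contains all large $\omega$, so it equals $\mathbb R$. ∎

### 2.5. Necessity of the Logarithmic Moment

The next result concerns a single noise. It assumes neither uniqueness nor a spectral condition.

**Proposition 2.3.** *Let $\mathcal A$ be bounded. If a subordinator has a stationary solution, then $\int_{\|z\|>1}\log^+\|\mathcal Ez\|\,\ell(dz)<\infty$.*

*Proof.* Put $a=1\vee\|\mathcal A\|$ and $m(x)=\ell\{\|z\|>1,\ \|\mathcal Ez\|>e^x\}$. For $0\le t\le T$ we have $e^{-aT}\|y\|\le\|S_ty\|\le e^{aT}\|y\|$.

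If $Tm(4aT)\ge1$, Lemma 2.1 gives $\mathbb P(\|\xi_{0,T}\|\ge e^{3aT}/2)\ge1/e$. This is impossible for large $T$, because $\|\xi_{0,T}\|\le\|X_T\|+e^{aT}\|X_0\|$. Hence $\sup_{x\ge1}xm(x)<\infty$.

Suppose that $\int_0^\infty m(x)\,dx=\infty$. For $T=2^j$ with $j\ge2$, let $\Omega_j$ be the following event: the interval $(T,2T]$ contains exactly one large jump with $\|\mathcal Ez\|>e^T$, and this jump lies in $(5T/4,7T/4]$ and satisfies $\|\mathcal Ez\|>e^{5aT}$. These events are independent, and
$$\mathbb P(\Omega_j)=\tfrac12T\,m(5aT)\,e^{-Tm(T)}.$$
By Cauchy condensation the probabilities have infinite sum, so a.s. infinitely many $\Omega_j$ occur.

On $\Omega_j$, take integers $n\in[T,5T/4]$ and $n'\in[7T/4,2T]$. The exceptional jump contributes a vector of norm at least $e^{4aT}$ to $\xi_{n,n'}$. The other contributions have total norm at most
$$e^{aT}\Big(\sum_{0\le i<2T}\|\xi'_{i,i+1}\|+e^TN\big((0,2T]\times\{\|z\|>1\}\big)\Big).$$
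This is a.s. $O(Te^{2aT})$, by Lemma 2.2 and the law of large numbers. For large $j$, (2.2) therefore excludes $\|X_n\|\vee\|X_{n'}\|\le e^T$. So $\|X_n\|>e^T$ at all integers of one of the two ranges.

It follows that, for every $R$, the set $\{n\in\mathbb N:\|X_n\|>R\}$ a.s. has upper density at least $1/8$. By Birkhoff's theorem its density exists and has expectation $\mathbb P(\|X_0\|>R)$. This is a contradiction for large $R$. ∎

## 3. Stationary CARMA Processes on Cones

### 3.1. Cone-Valued Outputs

Assume (U) and (G), and put
$$\mathcal K(t)=\mathcal C\Gamma(t),\qquad H(\lambda)z=\int_{\mathbb R}e^{-\lambda t}\mathcal K(t)z\,dt.$$
The transfer function $H$ is defined on $i\mathbb R$, and on a strip if $\mathcal K$ decays exponentially.

We call $H$ *$K$-positive definite* if $\omega\mapsto\langle f,H(i\omega)z\rangle$ is positive definite for all $f\in K^*$ and $z\in K$. In the exponential case, we call $H$ *completely monotone* if each $\langle f,H(\lambda)z\rangle$ agrees, for small $\lambda>0$, with a completely monotone function on $(0,\infty)$.

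**Proposition 3.1.** *Assume (U) and (G).*

*i) Let $L$ be a subordinator for which (2.4) exists. Then $Y=\mathcal CX$ is $K$-valued if and only if $H(0)\gamma_0\in K$ and $\mathcal K(t)z\in K$ for all $t\in\mathbb R$ and $z\in\operatorname{supp}\ell$.*

*ii) All $\mathcal K(t)$ map $K$ into $K$ if and only if $H$ is $K$-positive definite.*

*iii) If $\mathcal K$ decays exponentially, then $H$ is completely monotone if and only if it is $K$-positive definite and $\mathcal K(t)=0$ for $t<0$.*

*Proof.* By separability, $K$ is the intersection of countably many half-spaces $\{f\ge0\}$ with $f\in K^*$. For $f\in K^*$, the variable $\langle f,Y_0\rangle$ is the sum of the drift $\langle f,H(0)\gamma_0\rangle$ and an absolutely convergent Poisson sum. Such a variable is a.s. nonnegative exactly when its drift is nonnegative and its Lévy measure does not charge $(-\infty,0)$ [14, Theorem 24.7 and Corollary 24.8]. The latter means that $\langle f,\mathcal K(t)z\rangle\ge0$ for $dt\otimes\ell$-almost all $(t,z)$. Continuity in $z$ and right-continuity in $t$ give i).

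Part ii) is Bochner's theorem for the integrable, right-continuous functions $\langle f,\mathcal K(\cdot)z\rangle$.

For iii), use Bernstein's theorem and the uniqueness of two-sided Laplace transforms. They show that complete monotonicity holds exactly when these functions are nonnegative and vanish on $(-\infty,0)$. The claim follows because $K^*$ separates points and $K$ spans $B$. ∎

### 3.2. The Stationarity Theorem

Following [3], let $0\le q<p$, let $\mathcal X=B^p$, and set
$$\mathcal Ax=\Big(x^2,\dots,x^p,\sum_{j=1}^pA_{p+1-j}x^j\Big),\qquad\mathcal Ez=(0,\dots,0,\mathsf Ez),\qquad\mathcal Cx=\sum_{j=0}^qC_jx^{j+1}.$$
The operators $\mathsf E$ and $C_j$ are bounded. The $A_j$ may be unbounded, provided that $\mathcal A$ generates a strongly continuous semigroup. Write
$$\mathbf P(\lambda)=\lambda^pI-\sum_{j=1}^pA_j\lambda^{p-j},\qquad\mathbf Q(\lambda)=\sum_{j=0}^qC_j\lambda^j.$$

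**Theorem 3.1.** *Consider this CARMA model, with $B$ separable and $K$ proper.*

*i) Property (S) holds if and only if (U) and (G) hold and $H$ is $K$-positive definite. The output is then $Y_t=\int_{\mathbb R}\mathcal K(t-s)\,dL_s$.*

*ii) Let the $A_j$ be bounded. Then (S) holds if and only if (U) holds, $\mathbf P^{-1}\mathsf E$ extends across the imaginary axis, and the resulting function $\mathbf Q\mathbf P^{-1}\mathsf E$ is $K$-positive definite. In that case (S) holds without the restriction to finite variation. If in addition $\mathsf E$ has closed range, a subordinator has a stationary solution if and only if*
$$\int_{\|z\|>1}\log^+\|\mathsf Ez\|\,\ell(dz)<\infty.$$

*iii) Let the $A_j$ be bounded and let $\mathsf E$ be onto. Then (S) holds if and only if $\mathbf P(i\omega)$ is invertible for all $\omega\in\mathbb R$ and $\mathbf Q\mathbf P^{-1}\mathsf E$ is $K$-positive definite. The equivalence remains true if (S) only asks for at least one stationary solution with $K$-valued output.*

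*iv) Let the model be controllable, as it is when $p=1$ and $\mathsf E$ is onto. Then (S) holds if and only if $(S_t)$ is hyperbolic and $\mathcal C(\lambda-\mathcal A)^{-1}\mathcal E$ is $K$-positive definite. Even without controllability, these two conditions give the conclusion of (S) for every admissible subordinator with a logarithmic moment.*

*Proof.* Part i) follows from Theorem 2.1 and Proposition 3.1. For the necessity of positive definiteness, take $\ell=\delta_z$ with $z\in K\setminus\{0\}$. Part iv) follows from Theorem 2.1 and Propositions 2.1, 2.2 and 3.1.

Let the $A_j$ be bounded. Solving row by row shows that $\lambda-\mathcal A$ is invertible exactly when $\mathbf P(\lambda)$ is, and that
$$(\lambda-\mathcal A)^{-1}\mathcal E=(I,\lambda I,\dots,\lambda^{p-1}I)^\top\,\mathbf P(\lambda)^{-1}\mathsf E.$$
Theorem 2.2 and Proposition 3.1 now give ii), apart from its last sentence. There, necessity is Proposition 2.3. For sufficiency, note that $\Gamma(t)$ vanishes on $\ker\mathsf E$, by uniqueness of integrable responses. If $\mathsf E$ has closed range, it follows that $\|\Gamma(t)z\|\le Ce^{-\varepsilon|t|}\|\mathsf Ez\|$. The sum over large jumps in (2.4) then converges by Campbell's theorem, and Theorem 2.2 covers the rest of the noise.

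For iii), the map $(z_0,\dots,z_{p-1})\mapsto\sum_j\mathcal A^j\mathcal Ez_j$ is block triangular, up to the order of coordinates, with $\mathsf E$ on the diagonal. It is therefore onto. Surjectivity is an open condition, so it persists when $\mathcal A$ is replaced by $(S_h-I)/h$ with $h$ small. Hence $(z_j)\mapsto\sum_jS_{jh}\mathcal Ez_j$ is onto. Its adjoint is bounded below, which gives (2.9). By Proposition 2.2, existence alone implies hyperbolicity, and Proposition 2.1 then gives uniqueness. Now apply iv). ∎

**Remark 3.1.** Let $\mathcal A$ be bounded, and suppose that only $Y$ is required to be jointly stationary with the increments of $L$. Put $\mathcal N=\bigcap_{t\ge0}\ker\mathcal CS_t$. The map $x+\mathcal N\mapsto(\mathcal CS_hx)_{h\in\mathbb Q_+}$ is continuous and injective, so it has a Borel inverse on its range. Since $\mathcal CS_hX_t=Y_{t+h}-\mathcal C\xi_{t,t+h}$, the process $X+\mathcal N$ is a stationary solution of the model induced on $\mathcal X/\mathcal N$. Conversely, such a solution lifts to a solution of (2.2) by lifting its value at time zero measurably. Applied to the quotient model, Section 2 and Proposition 3.1 therefore cover this weaker notion too.

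## 4. Stationary Measure-Valued CARMA Processes

### 4.1. The Full Space of Finite Measures

Let $E$ be a Polish space. Give the space $M(E)$ of finite signed measures the total variation norm and the $\sigma$-algebra generated by the maps $\nu\mapsto\nu(D)$, for Borel sets $D$. Here a subordinator is any process with
$$L_t-L_s=(t-s)\gamma_0+\int_{(s,t]\times M_+(E)}\nu\,N(du,d\nu),$$
where $\gamma_0\in M_+(E)$ and $\int1\wedge\nu(E)\,\ell(d\nu)<\infty$. Its jumps need not lie in a separable subspace.

**Theorem 4.1.** *Let $\mathsf E=I$, and let the $A_j$ and $C_j$ be bounded measurable operators on $M(E)$, for example operators given by bounded signed kernels. The following are equivalent.*

*i) Every subordinator with a logarithmic moment has a stationary solution with output in $M_+(E)$.*

*ii) $\mathbf P(i\omega)$ is invertible for all real $\omega$, and $\omega\mapsto\big(\mathbf Q(i\omega)\mathbf P(i\omega)^{-1}\nu\big)(D)$ is positive definite for every $\nu\in M_+(E)$ and every Borel set $D$.*

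*In this case a subordinator has a stationary solution if and only if it has a logarithmic moment. The solution is unique and is given by (2.4), which converges absolutely in total variation.*

*Proof.* The linear operations on $M(E)$ are measurable, and pointwise norm limits of measurable maps are measurable. The norm is measurable, being a supremum over finite partitions from a countable generating algebra. By the exponential series, $(t,x)\mapsto e^{t\mathcal A}x$ is measurable. Thus $\xi_{s,t}$ is a measurable, absolutely convergent sum plus a drift. The conclusion of Lemma 2.2 is immediate from finite variation.

Assume ii). Then $(S_t)$ is hyperbolic, and $\sigma(\mathcal A)$ lies in two disjoint compact convex sets, one in each open half-plane. By Runge's theorem, $\Pi$ is a norm limit of polynomials in $\mathcal A$, which may be taken real. Hence $(t,\nu)\mapsto\Gamma(t)\nu=G(t)\mathcal E\nu$ is measurable. Under a logarithmic moment, Campbell's theorem gives absolute convergence of (2.4). Uniqueness follows from (2.8), applied to the difference of two solutions. Bochner's theorem gives $(\mathcal K(t)\nu)(D)\ge0$ for $\nu\in M_+(E)$, which proves i).

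Assume i). The verification of (2.9) in Theorem 3.1 does not use separability. The proof of Proposition 2.2 uses a noise with countably many jump values, so its $\xi_{0,T}$ lies in a separable subspace. The solution enters that proof only through $\|X_0\|$ and $\|X_T\|$. The proof therefore applies here and shows that all $\mathbf P(i\omega)$ are invertible. By the preceding paragraph, the solution is (2.4). Now take $\ell=\delta_\nu$ and apply the scalar argument of Proposition 3.1 to $Y_0(D)$. This gives ii).

Finally, the proof of Proposition 2.3 uses only Lemmas 2.1 and 2.2 and estimates of norms. It applies unchanged and shows that the logarithmic moment is necessary. ∎

### 4.2. Examples

The first two examples show why the criterion of [3] has to be changed. The last two lie outside the hyperbolic theory.

**4.2.1. Positivity without complete monotonicity.** On $M(\mathbb R^d)$ or $L^1(\mathbb R^d)$, let $J$ be convolution with a positive measure of mass less than one. Take $\mathbf P(\lambda)=(\lambda^2-1)I+J$, $\mathbf Q=-I$ and $\mathsf E=I$. Then $\mathbf P(i\omega)$ is invertible, and
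$$H(i\omega)=\sum_{n\ge0}(1+\omega^2)^{-n-1}J^n$$
is positive definite for the cone of positive measures. So every subordinator with a logarithmic moment has a unique stationary solution, and its output is positive. The kernel is even and nonzero, so $H$ is not completely monotone. For $J=0$ this is the well-balanced Ornstein–Uhlenbeck process; see [2].

**4.2.2. Complete monotonicity without a solution.** Let $B=C_0[0,\infty)\cap L^1(e^x dx)$ with its positive cone. Take $p=1$ and $\mathsf E=C_0=I$, and let $(S_t)$ be left translation. This is the example of Greiner, Voigt and Wolff, for which $\mathcal A$ has spectral bound $-1$ while $\|S_t\|=1$ [7, Section IV.2].

Thus $\mathbf P(i\omega)$ is invertible for all real $\omega$, and $(\lambda-\mathcal A)^{-1}$ is completely monotone because the semigroup is positive. Condition (U) holds since $S_tx\to0$. However, $S_1$ has spectral radius one, so the semigroup is not hyperbolic. By Proposition 2.2, some compound Poisson subordinator with exponential moments of all orders has no stationary solution.

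**4.2.3. Spectrum on the imaginary axis.** Let $B=\ell^1(\mathbb N_0)$ and $We_n=w_ne_{n+1}$. The weights equal $1/2$, except on a set of density zero that contains arbitrarily long blocks, where they equal $2$. Take $p=1$, $A_1=W-I$, $C_0=I$ and $\mathsf Ez=(\sum_nz_n)e_0$.

The spectrum of $W$ is rotation invariant and has radius $2$, so $\mathbf P(i\sqrt3)$ is not invertible. This cannot be avoided by restricting the state space, since the vectors $W^ne_0$ span a dense subspace. Nevertheless,
$$\mathbf P(\lambda)^{-1}e_0=\sum_{n\ge0}(\lambda+1)^{-n-1}W^ne_0$$
extends to $|\lambda+1|>1/2$, and each $(1+i\omega)^{-n-1}$ is positive definite. Every coordinate of $S_tx$ tends to zero, so (U) holds. By Theorem 3.1 ii), the model has property (S).

**4.2.4. A kernel without exponential decay.** On $[0,\infty)$ put
$$\phi(x)=x\wedge\inf_{n\ge1}\big(n!+|x-(n+1)!|\big).$$
This function is $1$-Lipschitz, so right translation is a strongly continuous semigroup on $B=L^1(e^{-\phi(x)}dx)$. Take this semigroup, with $p=1$, $C_0=I$ and $\mathsf Ez=\big(\int ze^{-\phi}dx\big)\mathbf 1_{[0,1]}$. Condition (U) holds because $S_tx$ vanishes on $[0,t]$.

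The set $\{\phi<k\}$ is covered by $[0,2k]$ and at most one further interval of length $2k$. Moreover, $\|S_t\mathbf 1_{[0,1]}\|$ lies within a factor $e$ of $e^{-\phi(t)}$. Hence (G) holds with the positive kernel $\mathbf 1_{\{t\ge0\}}S_t\mathsf E$, and the model has property (S). Since $\phi((n+1)!)\le n!$, the kernel does not decay exponentially. For unbounded generators, condition (G) therefore cannot be replaced by exponential decay.

## References

[1] A. de Acosta, Exponential moments of vector valued random series and triangular arrays, *Ann. Probab.* 8 (1980), 381–389.

[2] F. E. Benth and S. Karbach, Multivariate continuous-time autoregressive moving-average processes on cones, *Stochastic Process. Appl.* 162 (2023), 299–337.

[3] F. E. Benth, S. Karbach and A. Khedher, Measure-valued CARMA processes, arXiv:2505.08852 (2025).

[4] F. E. Benth and A. Süss, Continuous-time autoregressive moving-average processes in Hilbert space, arXiv:1701.04618 (2017).

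[5] P. J. Brockwell and A. Lindner, Existence and uniqueness of stationary Lévy-driven CARMA processes, *Stochastic Process. Appl.* 119 (2009), 2660–2681.

[6] A. Chojnowska-Michalik, On processes of Ornstein–Uhlenbeck type in Hilbert space, *Stochastics* 21 (1987), 251–286.

[7] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.

[8] P. Howlett and B. K. Beare, The natural components of an autoregressive time series on Banach space, arXiv:2609.17960 (2026).

[9] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[10] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[11] W. Linde, *Probability in Banach Spaces: Stable and Infinitely Divisible Distributions*, Wiley, 1986.

[12] M. Pituk, Resolving the generalized hyperbolicity conjecture for shadowing, arXiv:2608.19499 (2026).

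[13] J. Prüss, On the spectrum of $C_0$-semigroups, *Trans. Amer. Math. Soc.* 284 (1984), 847–857.

[14] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.

[15] W.-K. Seo, Admissibility of linear time series models under cone constraints, arXiv:2611.32414 (2026).

[16] F. Spangenberg, Strictly stationary solutions of ARMA equations in Banach spaces, *J. Multivariate Anal.* 121 (2013), 127–138.

[17] H. Tsai and K. S. Chan, A note on non-negative continuous time processes, *J. R. Stat. Soc. Ser. B* 67 (2005), 589–597.
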